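# Optimal scaling of random walk Metropolis algorithms for stationary targets: Fisher information versus the tail σ-algebra

Claude

*Autonomous unpublished manuscript*

Roberts, Gelman and Gilks (1997) conjectured that their 0.234 rule extends from product densities to the marginals of processes with trivial tail σ-algebra. We study this question for stationary processes and random fields, with Gaussian proposals and a start in equilibrium. The conjecture is false. For finitely dependent Gaussian processes the optimal acceptance rate can be arbitrarily small, and the rate 0.234 arbitrarily inefficient.

The condition that matters is finiteness of the Fisher information per site. For an ergodic target, some scaling moves a given component within $O(n)$ iterations if and only if this quantity is finite. In that case, with no further smoothness or mixing assumption, every limit point at proposal variance $\ell^2/n$ solves an infinite Langevin system whose speed is greatest at acceptance rate 0.234.

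For Markov fields on $\mathbb Z^d$ whose score has a moment of order $\max(2,d)$, we prove that the limit is unique. If the field is also ergodic, the 0.234 rule asymptotically minimizes the mean square error for every bounded local function, over runs of length proportional to $n$.

## 1. Introduction

The standard advice for tuning a random walk Metropolis algorithm comes from Roberts, Gelman and Gilks (1997), hereafter RGG. For a smooth product target in $n$ dimensions, they showed that each component becomes a Langevin diffusion on the time scale $n$, and that the diffusion is fastest when 23.4% of the proposals are accepted.

The advice is used for dependent targets, and Section 3 of RGG asks when this is justified. The targets there are the marginals of one infinite sequence. RGG single out triviality of its tail σ-algebra, their condition (E1), and predict that the link between acceptance rate and efficiency persists under it. They also sketch, without proofs, limits for nonidentical products, for Markov chains with a rate of convergence, and for exchangeable sequences.

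Many cases have since been treated:

- Breyer and Roberts (2000) obtained a diffusion limit for Gibbs distributions with smooth interactions of finite range, and showed how phases affect it.
- Bédard (2007, 2019) considered rescaled products and hierarchical models. Mattingly, Pillai and Stuart (2012) considered changes of measure from a Gaussian.
- Sherlock (2013) and Yang, Roberts and Rosenthal (2020) gave sufficient conditions for dependent targets in terms of higher derivatives of the log density.
- For products, smoothness was relaxed by Durmus, Le Corff, Moulines and Roberts (2017) and by Zanella, Bédard and Kendall (2017).
- Bédard (2008) and Sherlock and Roberts (2009) found that a few very narrow directions can change the optimal rate.

Spectral gap bounds [Andrieu, Lee, Power and Wang (2024); Andrieu and Power (2026)] give the order of the complexity under functional inequalities, but not the optimal tuning. To our knowledge, no necessary and sufficient condition for the RGG scaling has been given for general ergodic targets. We give one here, and we determine what the tail σ-algebra does control.

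Let $\pi$ be a translation invariant law of real random variables $\omega=(x_i,y_i)_{i\in\mathbb Z^d}$. The $x_i$ are to be sampled. The $y_i$ are data, which the algorithm never changes. Let $\Lambda_n\subset\mathbb Z^d$ be increasing sets with $|\Lambda_n|=n$ and $|\Lambda_n\triangle(\Lambda_n+i)|=o(n)$ for every $i$, and put $S=\bigcup_n\Lambda_n$. We assume throughout that $x_{\Lambda_n}$ has a conditional Lebesgue density $\pi_n$ given $y_{\Lambda_n}$. This density is the target. The setting of RGG has $d=1$, $\Lambda_n=\{1,\dots,n\}$ and no data, that is, $y\equiv0$.

Draw $\omega$ from $\pi$ and set $X_0^n=x_{\Lambda_n}$. From a state $x$, the chain $(X^n_m)$ proposes $x'=x+\sigma_nz$, with $z$ standard Gaussian, and accepts with probability

$$\alpha=1\wedge r,\qquad r=\pi_n(x')/\pi_n(x).$$

Let $U_t^n\in\mathbb R^S$ equal $X^n_{[nt]}$ on $\Lambda_n$ and keep its initial value elsewhere.

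Let $J_n=\mathbb E|\nabla\log\pi_n(x_{\Lambda_n})|^2$, taken to be infinite unless $\pi_n\in W^{1,1}$ almost surely. By Lemma 2.1, the limit $\bar I=\lim J_n/n$ exists in $(0,\infty]$. Our basic condition is

$$\bar I<\infty. \tag{A1}$$

Let $\mathcal C$ be the class of bounded smooth functions of finitely many of the variables, with bounded derivatives of all orders. Let $\mathcal C_S$ consist of those involving only sites of $S$, and write $\partial_i=\partial/\partial x_i$. Under (A1) there are *scores* $\hat s_i\in L^2(\pi)$, translates of one another, such that

$$\mathbb E[\partial_ig]=-\mathbb E[g\hat s_i],\qquad g\in\mathcal C. \tag{1.1}$$

With $\mathscr I$ the σ-algebra of translation invariant events, define

$$s_i=\mathbb E[\hat s_i\mid\omega_S],\qquad I=\mathbb E[\hat s_0^2\mid\mathscr I],\qquad a(\ell)=2\Phi\Big(-\frac{\ell\sqrt I}2\Big),\qquad h(\ell)=\ell^2a(\ell).$$

If $\pi$ is ergodic, then $I=\bar I$, and $a$ and $h$ are not random. Weak convergence of $U^n$ refers to the Skorokhod topology, with the product topology on $\mathbb R^S$, and is joint with $y_S$.

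**THEOREM 1.1.** *Suppose that $\sqrt n\,\sigma_n\to\ell\in[0,\infty]$.*

(i) *Let* (A1) *hold and $0<\ell<\infty$. The probability of acceptance from the initial state converges in $L^1(\pi)$ to $a(\ell)$. The sequence $(U^n)$ is tight, and every limit point is a stationary weak solution of*

$$dU_{t,i}=h(\ell)^{1/2}\,dB_{t,i}+\tfrac12h(\ell)\,s_i(U_t,y_S)\,dt,\qquad i\in S. \tag{1.2}$$

*Here the $B_i$ are independent Brownian motions, and $h(\ell)$ is evaluated at the initial state.*

(ii) *If $\ell\in\{0,\infty\}$, or if $\pi$ is ergodic and* (A1) *fails, then $U^n_{t,i}-U^n_{0,i}\to0$ in probability for all $t$ and $i$.*

Passing to subsequences, and maximizing $h$ as in RGG, gives the following.

**COROLLARY 1.2.** *Let $\pi$ be ergodic.*

(i) *There are proposal variances for which some $U^n_{t,i}-U^n_{0,i}$ does not tend to $0$ in probability if and only if* (A1) *holds.*

(ii) *In that case the speed in* (1.2) *is maximized at $\hat\ell\approx2.38/\sqrt{\bar I}$, where the acceptance rate is $\hat a\approx0.234$.*

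Thus (E1) is not needed for the rule. For example, let $x_i=(-1)^i\eta+\varepsilon_i$, with $\eta$ a fair sign and $\varepsilon$ independent standard Gaussian white noise. This process is ergodic, has $\bar I=1$ and has a nontrivial tail.

The drift in (1.2) may be discontinuous and unbounded, so the usual uniqueness theorems do not apply. We prove convergence of the whole sequence under a Markov condition. Let $\mathscr G=\sigma(y_S)\vee\mathscr I$, and let $|\cdot|$ denote the maximum norm on $\mathbb Z^d$.

**(A2)** There is $\rho\ge1$ such that, for each $i\in S$, the conditional law of $x_i$ given all other variables indexed by $S$ depends only on $\mathscr G$ and on the $x_j$ with $0<|j-i|\le\rho$. If $d\ge3$, then also $\mathbb E|\hat s_0|^d<\infty$.

Call $f$ *local* if it is a bounded measurable function of finitely many $x_i$, $i\in S$. For a run of $N=[Tn]$ iterations, put

$$\mathrm{MSE}_n(f,T,\sigma_n)=\mathbb E\Big[\Big(\frac1N\sum_{m<N}f(X^n_m)-\mathbb E[f\mid y_{\Lambda_n}]\Big)^2\Big].$$

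**THEOREM 1.3.** *Assume* (A1) *and* (A2).

(i) *If $\sqrt n\,\sigma_n\to\ell\in(0,\infty)$, then $U^n\Rightarrow U$. The limit $(U,y_S)$ is the stationary Markov process generated by the Friedrichs extension of*

$$Gg=\tfrac12h(\ell)\sum_{i\in S}(\partial_i^2g+s_i\,\partial_ig),\qquad g\in\mathcal C_S .$$

(ii) *If $\pi$ is ergodic, then for every local $f$, every $T>0$ and every sequence $(\sigma_n)$,*

$$\liminf_n\mathrm{MSE}_n(f,T,\sigma_n)\ \ge\ \lim_n\mathrm{MSE}_n(f,T,\hat\ell/\sqrt n).$$

For $\Lambda_n=\{1,\dots,n\}$, condition (A2) holds for the stationary versions of all three examples of RGG:

- products $\prod f(x_i\mid y_i)$ with $y$ stationary;
- stationary Markov chains of any finite order, with no rate of convergence;
- exchangeable sequences.

Each therefore has a diffusion limit under (A1) alone. So does the posterior of $x_1,\dots,x_n$ given $y_1,\dots,y_n$ in a correctly specified stationary state space model.

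The tail σ-algebra answers a different question, namely whether $O(n)$ iterations suffice to estimate expectations. Put $\mathscr T=\bigcap_n\sigma(x_{S\setminus\Lambda_n},y_S)$. Under (A1), the conditional law of $x_i$ given the other variables indexed by $S$ has an absolutely continuous density. We require the following.

**(A3)** For each $i\in S$, this density is almost surely positive everywhere.

**THEOREM 1.4.** *Assume* (A1) *and* (A3), *and let $\sqrt n\,\sigma_n\to\ell\in(0,\infty)$. For every local $f$,*

$$\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \mathrm{MSE}_n(f,T,\sigma_n)\le\mathbb E\big[(\mathbb E[f\mid\mathscr T]-\mathbb E[f\mid y_S])^2\big].$$

*Equality holds under* (A2).

Without data, the right side vanishes for all local $f$ exactly when $\mathscr T$ is trivial. Finally, a trivial tail is no substitute for (A1). Let $\varepsilon_i$ be independent standard Gaussians, fix $k\ge1$, and put

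$$x_i=\sum_{j=0}^k(-1)^j\binom kj\varepsilon_{i-j},\qquad\Lambda_n=\{1,\dots,n\}. \tag{1.3}$$

This process is $k$-dependent, so it satisfies (E1). Every $\pi_n$ is a nondegenerate Gaussian density. Let $\mathsf C$ be the covariance operator of $(x_i)_{i\ge1}$ on $\ell^2(\mathbb N)$.

**THEOREM 1.5.** *For the process* (1.3) *there is a positive, nonconstant random variable $R_k$ such that the following hold, with $a_k(\ell)=2\mathbb E\Phi(-\ell R_k/2)$ and $h_k(\ell)=\ell^2a_k(\ell)$.*

(i) *If $n^k\sigma_n\to\ell\in(0,\infty)$, the mean acceptance rate tends to $a_k(\ell)$. The finite-dimensional distributions of $X^n_{[n^{2k}t]}$ converge to those of the Langevin diffusion of speed $h_k(\ell)$, that is, the centred Gaussian process with covariance*

$$\mathsf C\exp\{-\tfrac12h_k(\ell)|t-t'|\,\mathsf C^{-1}\}.$$

(ii) *The function $h_k$ attains its maximum, and $a_k<\hat a$ at every maximizer.*

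(iii) *Let $\eta>0$. For all large $k$, every $\ell$ with $a_k(\ell)\ge\eta$ has $h_k(\ell)\le\eta\max h_k$.*

## 2. Proof of Theorem 1.1

All σ-algebras are completed, $\mathscr F_n=\sigma(\omega_{\Lambda_n})$, and $\|\cdot\|$ is the norm of $L^2(\pi)$. We write $\mathbb E_z$ for expectation over $z$ alone, and suppress $y$ from the notation. The mean ergodic theorem holds along $(\Lambda_n)$.

Suppose $b\in\mathcal C$ involves the sites of a finite set $F\ni0$. Let $b_i$ be its translate by $i$ when $i+F\subset\Lambda_n$, and let $b_i=0$ for the remaining $o(n)$ sites of $\Lambda_n$.

Let $\mu_n$ be the law of $(\omega_{\Lambda_n},z)$ weighted by $\alpha$. Detailed balance says that $\mu_n$ is invariant under the *flip* $(x,z)\mapsto(x',-z)$. Since $1-t^m\le m(1-t)$ on $[-1,1]$, the spectral theorem gives

$$\mathbb E\big[(g(X^n_m)-g(X^n_0))^2\big]\le m\,\mathbb E\big[\alpha\,(g(x')-g(x))^2\big]. \tag{2.1}$$

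**LEMMA 2.1.** *We have $J_n/n\to\bar I=\sup_{b\in\mathcal C}\mathbb E[-2\partial_0b-b^2]>0$. If $\bar I<\infty$, then* (1.1) *holds with $\|\hat s_0\|^2=\bar I$, and $\partial_i\pi_n=s_i^n\pi_n$ weakly, where $s_i^n=\mathbb E[\hat s_i\mid\mathscr F_n]$.*

PROOF. Optimizing over multiples of $b$ shows that the supremum is the squared norm of the functional $b\mapsto\mathbb E\,\partial_0b$ on the dense subspace $\mathcal C$ of $L^2(\pi)$. The functional is nonzero at $b=\tanh x_0$. When it is bounded, the Riesz theorem gives (1.1). Testing (1.1) with products of a function of $x_{\Lambda_n}$ and a function of $y_{\Lambda_n}$ identifies $\partial_i\pi_n$.

The same argument in $L^2(\mathscr F_n)$ shows that $J_n=\sum_{i\in\Lambda_n}\sup_b\mathbb E[-2\partial_ib-b^2]$, where $b$ is now $\mathscr F_n$-measurable. Each term is at most the unrestricted supremum. For any fixed $b\in\mathcal C$, all but $o(n)$ terms are at least $\mathbb E[-2\partial_0b-b^2]$. □

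**LEMMA 2.2.** *For every bounded $\mathscr G$-measurable $\chi$ there are uniformly bounded $\chi_m\in\mathcal C_S$ with $\|\chi_m-\chi\|\to0$ and $\sum_i\|\partial_i\chi_m\|^2\to0$. Also $\mathscr G\subset\mathscr T$. Under* (A1),

$$\mathbb E[\partial_0b\mid\mathscr I]=-\mathbb E[b\hat s_0\mid\mathscr I],\qquad b\in\mathcal C, \tag{2.2}$$

*and $I>0$ almost surely.*

PROOF. The averages $n^{-1}\sum_ib_i$ lie in $\mathcal C_S$ and converge in $L^2$ to $\mathbb E[b\mid\mathscr I]$. Their squared gradients are uniformly $O(1/n)$. These limits, together with $y_S$, generate $\mathscr G$. Smooth functions of finitely many such averages and finitely many $y_i$ therefore provide the $\chi_m$.

Dropping finitely many terms does not change the limit of an average, so $\mathscr G\subset\mathscr T$. Applying (1.1) to $\chi_mb$ gives (2.2), and the choice $b=\tanh x_0$ shows that $I>0$. □

Define

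$$a_n=\mathbb E_z\alpha,\qquad c_n=\mathbb E_z[r1_{\{r<1\}}].$$

We cannot expand $\log\pi_n$, which need not even be finite. Instead we regard $\pi_n$, along the segment from $x$ to $x'$, as the solution of a linear differential equation, and we approximate the coefficient of that equation.

**LEMMA 2.3.** *Under the assumptions of Theorem* 1.1(i), *$a_n\to a(\ell)$ and $c_n\to a(\ell)/2$ in probability.*

PROOF. Fix $\epsilon\in(0,1)$ and $b\in\mathcal C$ with $\|b-\hat s_0\|\le\epsilon$. For all but $o(n)$ sites, both $\|\hat s_i-b_i\|$ and $\|s_i^n-b_i\|$ are at most $\epsilon$. At the other sites they are at most $\sqrt{\bar I}$. Since $\epsilon$ is arbitrary, the ergodic theorem gives

$$n^{-1}\sum_i(s_i^n)^2\to I\quad\text{in }L^1. \tag{2.3}$$

Put

$$Z=\sigma_n\sum_iz_is_i^n(x),\qquad V_t=\sigma_n\sum_iz_ib_i(x+t\sigma_nz),\quad0\le t\le1.$$

Then $\limsup_n\mathbb E|Z-V_0|\le\ell\epsilon$. By Taylor's theorem,

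$$V_t-V_0=t\sigma_n^2\sum_{i,j}z_iz_j\partial_jb_i(x)$$

up to a remainder whose supremum over $t$ has mean $O(n\sigma_n^3)$. Given $\omega$, the coefficient of $t$ has mean $\sigma_n^2\sum_i\partial_ib_i$ and variance $O(n\sigma_n^4)$. Hence

$$\mathbb E\sup_{t\le1}\big|V_t-V_0-t\ell^2\,\mathbb E[\partial_0b\mid\mathscr I]\big|\to0. \tag{2.4}$$

This step holds for every $b\in\mathcal C$ and does not use (A1). Combining it with (2.2), we get

$$\limsup_n\mathbb E\sup_{t\le1}|V_t-Z+t\ell^2I|\le(\ell+\ell^2\sqrt{\bar I})\,\epsilon. \tag{2.5}$$

In particular, the event $E_M=\{\sup_t|V_t|\le M\}$ satisfies $\limsup_n\mathbb P(E_M^c)\le C/M$, with $C$ independent of $\epsilon$.

Write $x_t=x+t\sigma_nz$. A $W^{1,1}$ function is absolutely continuous on almost every line in a given direction. So, for almost every $(x,z)$,

$$\pi_n(x')e^{-\int_0^1V}-\pi_n(x)=\int_0^1e^{-\int_0^tV}\,(Z-V_0)(x_t,z)\,\pi_n(x_t)\,dt.$$

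Take absolute values, restrict to $E_M$, and integrate over $x$, $y$ and $z$. Translation invariance of Lebesgue measure gives

$$\mathbb E\big[1_{E_M}\,|re^{-\int_0^1V}-1|\big]\le e^M\,\mathbb E|Z-V_0|.$$

Let $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$. With (2.5), this proves that

$$\log r-Z+\ell^2I/2\to0\quad\text{in probability}.$$

Given $\omega$, the variable $Z$ is centred Gaussian. By (2.3), the conditional law of $\log r$ therefore converges in probability to $N(-\ell^2I/2,\ell^2I)$, which has no atom. If $A$ has this law, then $\mathbb P(A>0)$ and $\mathbb E[e^A;A<0]$ both equal $\Phi(-\ell\sqrt I/2)$. □

The next lemma will also be used in Section 4, so it does not assume (A1).

**LEMMA 2.4.** *Let $\sigma_n\to0$, and let $v,w\in\mathbb R^S$ have finite support. Suppose $s_v\in L^2(\sigma(\omega_S))$ satisfies $\mathbb E[v\cdot\nabla g]=-\mathbb E[gs_v]$ for all $g\in\mathcal C_S$. Then, in $L^1(\pi)$,*

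$$\sigma_n^{-1}\mathbb E_z[\alpha\,v\cdot z]-c_ns_v\to0,\qquad\mathbb E_z[\alpha\,(v\cdot z)(w\cdot z)]-a_n\,v\cdot w\to0.$$

PROOF. For large $n$ we have $v\cdot\nabla\pi_n=s_v^n\pi_n$, where $s_v^n=\mathbb E[s_v\mid\mathscr F_n]\to s_v$ in $L^2$. Put $\tilde r=r1_{\{r<1\}}$. As a function of $z$, $\alpha$ has derivative $\sigma_n\tilde r\,s_v^n(x')$ in direction $v$. Gaussian integration by parts gives

$$\begin{aligned}\mathbb E_z[\alpha\,v\cdot z]&=\sigma_n\mathbb E_z[\tilde r\,s_v^n(x')],\\ \mathbb E_z[\alpha(v\cdot z)(w\cdot z)]&=a_n\,v\cdot w+\sigma_n\mathbb E_z[\tilde r\,s_v^n(x')\,w\cdot z].\end{aligned}$$

Since $\tilde r\le r$, a translation shows that $\mathbb E[\tilde r\,\phi(x',z)]\le\mathbb E\phi(x,z)$ for $\phi\ge0$. This proves the second claim. Using also $\tilde r\le1$, we get, for $b\in\mathcal C_S$,

$$\mathbb E\big[\tilde r\,|s_v^n(x')-s_v^n(x)|\big]\le2\|s_v^n-b\|+\mathbb E|b(x')-b(x)|.$$

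The right side tends to $2\|s_v-b\|$, which can be made arbitrarily small. □

Under the assumptions of Theorem 1.1(i), write $a=a(\ell)$ and $h=h(\ell)$. Since $a_n$ and $c_n$ are bounded, the last two lemmas give

$$\sigma_n^{-1}\mathbb E_z[\alpha z_i]\to\tfrac12as_i,\qquad\mathbb E_z[\alpha z_iz_j]\to a1_{\{i=j\}}\qquad\text{in }L^1(\pi). \tag{2.6}$$

PROOF OF THEOREM 1.1. (i) The acceptance probability is given by Lemma 2.3. Write the Doob decomposition as $U^n_{t,i}-U^n_{0,i}=A^n_{t,i}+M^n_{t,i}$, with $\omega$ included in the initial σ-algebra.

The martingale increments have fourth moments $O(n^{-2})$. By Burkholder's inequality, $\mathbb E|M^n_{t,i}-M^n_{t',i}|^4\le C|t-t'|^2$ at multiples of $1/n$. Thus $M^n$ is tight, with continuous limits.

By (2.6) and stationarity, for every $b\in\mathcal C_S$,

$$\limsup_n\mathbb E\sup_{t\le T}\Big|A^n_{t,i}-\int_0^tb(U^n_u)\,du\Big|\le T\,\|\tfrac12hs_i-b\|. \tag{2.7}$$

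The integrals are uniformly Lipschitz in $t$, and the bound can be made arbitrarily small. So $A^n$ and $U^n$ are also tight, with continuous limits. Any limit is stationary, and $(U_t,y_S)$ has the law of $\omega_S$. Letting $b\to\frac12hs_i$ in (2.7) identifies the limiting drift as $\int_0^t\frac12(hs_i)(U_u)\,du$.

By (2.6), $n$ times the conditional covariance of one step in components $i$ and $j$ tends to $h1_{\{i=j\}}$ in $L^1$. Choose $\chi\in\mathcal C_S$ by Lemma 2.2, with $\|\chi-h\|\le\epsilon$ and $\sum_i\|\partial_i\chi\|^2\le\epsilon^2$. By (2.1),

$$\mathbb E\big[(\chi(U_t^n)-\chi(U_0^n))^2\big]\le t\ell^2\epsilon^2+o(1),$$

uniformly for bounded $t$. As $\epsilon$ is arbitrary, $\langle M_i^n,M_j^n\rangle_t\to t\,h(\omega)1_{\{i=j\}}$ in $L^1$. For the same reason, in the limit $h(U_t)=h(U_0)$ almost surely for each $t$.

The fourth moment bound lets us pass the martingale property to the limit. So $M_i$ and $M_iM_j-th1_{\{i=j\}}$ are continuous martingales in the filtration of $(y_S,U,M)$. By Lévy's theorem, the $B_i=h^{-1/2}M_i$ are independent Brownian motions. This is (1.2).

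(ii) Let $f=\tanh x_j$. It suffices to show that $f(U_t^n)-f(U_0^n)\to0$ in $L^2$. By (2.1), the second moment is at most

$$tn\sigma_n^2\,\mathbb E[\alpha z_j^2]\le tn\sigma_n^2\,(3\mathbb E\alpha)^{1/2}.$$

This settles the case $\ell=0$.

Next let $0<\ell<\infty$, with $\pi$ ergodic and $\bar I=\infty$. Take $b\in\mathcal C$ with $\theta=-\mathbb E\,\partial_0b>0$. By (2.4), $V_0-V_1\to\ell^2\theta$ in probability. The flip exchanges $V_0$ and $-V_1$, so

$$\limsup_n\mathbb E\alpha\le2\limsup_n\mathbb P(V_0>\ell^2\theta/4)\le\frac{32\|b\|^2}{\ell^2\theta^2}.$$

The supremum of $\theta^2/\|b\|^2$ is $\bar I=\infty$. Hence $\mathbb E\alpha\to0$, which settles this case.

Finally let $\ell=\infty$. Put $\bar\sigma=\sigma_n\wedge1$, so that $n\bar\sigma^2\to\infty$. Fix $K>1$, and let $F_n$ be the set of states with at least $n/2$ components in $[-K,K]$. The sum of $V=-\sum z_i\tanh x_i$ and its flip is

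$$\sum_iz_i\big(\tanh(x_i+\sigma_nz_i)-\tanh x_i\big).$$

Every term is nonnegative. Those with $|x_i|\le K$ and $|z_i|\ge1$ are at least $\bar\sigma\cosh^{-2}(K+1)$. So for $x\in F_n$ the sum exceeds $cn\bar\sigma$, except with probability $e^{-cn}$, where $c=c(K)>0$. Given $x$, the variable $V$ is centred Gaussian with variance at most $n$. Flip invariance therefore gives

$$\mu_n(x\in F_n)\le e^{-cn}+2e^{-c^2n\bar\sigma^2/8}.$$

Let $\zeta(u)=1\wedge(K-|u|)_+$ and $g=f\cdot(2n^{-1}\sum_i\zeta(x_i)-1)_+$. Then $g$ vanishes off $F_n$, and

$$|g(x')-g(x)|\le\bar\sigma\Big(2+|z_j|+\frac2n\sum_i|z_i|\Big).$$

By the Cauchy–Schwarz inequality and flip invariance,

$$n\,\mathbb E[\alpha(g(x')-g(x))^2]\le Cn\bar\sigma^2\,\mu_n(x\in F_n)^{1/2}\to0.$$

Apply (2.1) to $g$. Since $\|f-g\|^2\le2\mathbb P(|x_0|>K-1)$, letting $K\to\infty$ finishes the proof. □

## 3. Proofs of Theorems 1.3 and 1.4

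We assume (A1), and all functions are measurable with respect to $\omega_S$. As in Zanella, Bédard and Kendall (2017), we identify the limit through its Dirichlet form. Two Sobolev spaces are candidates for the domain.

For $g\in\mathcal C_S$, put $\partial_i^*g=-\partial_ig-s_ig$. Say that $u\in L^2$ has *weak gradient* $Du=(D_iu)_{i\in S}$ if $\|Du\|^2=\sum_i\|D_iu\|^2<\infty$ and

$$\mathbb E[u\,\partial_i^*g]=\mathbb E[g\,D_iu],\qquad g\in\mathcal C_S,\ i\in S.$$

Such functions form a Hilbert space $\mathbb W$ with squared norm $\|u\|^2+\|Du\|^2$. Let $\mathbb H$ be the closure of $\mathcal C_S$ in $\mathbb W$.

If $u\in\mathbb W$ and $\chi$ is bounded and $\mathscr G$-measurable, then $\chi u\in\mathbb W$ and $D(\chi u)=\chi Du$. To see this, test with $\chi_mg$, where $\chi_m$ comes from Lemma 2.2. The same approximation shows that $\chi g\in\mathbb H$ for $g\in\mathcal C_S$.

We shall show that, under (A2), bounded elements of $\mathbb W$ lie in $\mathbb H$. This is a problem of Markov uniqueness, and conditioning on finitely many variables is an established approach to it [see Eberle (1999)]. The finite-dimensional fact behind the next lemma is due to Röckner and Zhang (1994). We include a proof that allows for the conditioning on $\mathscr G$.

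For finite $\Gamma\subset S$, let $\mathscr G_\Gamma=\sigma(x_\Gamma)\vee\mathscr G$ and $u_\Gamma=\mathbb E[u\mid\mathscr G_\Gamma]$.

**LEMMA 3.1.** *If $u\in\mathbb W$ and $|u|\le1$, then $u_\Gamma\in\mathbb H$. Its gradient vanishes off $\Gamma$, and for $i\in\Gamma$,*

$$D_iu_\Gamma=\mathbb E[D_iu\mid\mathscr G_\Gamma]+e_i(\Gamma),\qquad e_i(\Gamma)=\mathbb E[(u-u_\Gamma)s_i\mid\mathscr G_\Gamma].$$

PROOF. Let $v$ be the asserted gradient, and let $\bar s_i=\mathbb E[s_i\mid\mathscr G_\Gamma]$. Let $q$ be the conditional law of $x_\Gamma$ given $\mathscr G$. Apply the definition of weak gradient to $\chi$ and to $\chi u$, with $\chi$ bounded and $\mathscr G$-measurable and with test functions $g(x_\Gamma)$. This shows that, almost surely, in the sense of distributions,

$$\nabla q=\bar sq,\qquad\nabla(u_\Gamma q)=(v+u_\Gamma\bar s)q.$$

In particular, $q$ has a density in $W^{1,1}$. Put $\psi=\sqrt q$ and $\phi=u_\Gamma\psi$. Apply the chain rule to $q/\sqrt{q+\eta}$ and $u_\Gamma q/\sqrt{q+\eta}$, and let $\eta\downarrow0$. We find that $\psi,\phi\in H^1(\mathbb R^\Gamma)$, with

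$$\nabla\psi=\tfrac12\bar s\psi,\qquad\nabla\phi=v\psi+u_\Gamma\nabla\psi.$$

Let $\psi_\epsilon$ and $\phi_\epsilon$ be the convolutions with the probability density proportional to $\exp\{-(1+|x/\epsilon|_2^2)^{1/2}\}$. Put $u^\epsilon=\phi_\epsilon/\psi_\epsilon$. Every derivative of this kernel is bounded by a multiple of the kernel. So $|u^\epsilon|\le1$, $|\nabla u^\epsilon|\le2/\epsilon$, and all higher derivatives have deterministic bounds.

It follows that $u^\epsilon\in\mathbb H$. Indeed, for fixed $x$, take conditional expectations of $u^\epsilon(x)$ along finite σ-algebras increasing to $\mathscr G$. These are finite sums of terms $\chi g(x)$. By martingale convergence and equicontinuity in $x$, they converge boundedly together with their gradients.

Now

$$\psi\nabla u^\epsilon=(\nabla\phi_\epsilon-u^\epsilon\nabla\psi_\epsilon)+(\psi-\psi_\epsilon)\nabla u^\epsilon.$$

We have $u^\epsilon\to u_\Gamma$ locally in measure on $\{\psi>0\}$, and $\nabla\psi=0$ elsewhere. So the first term tends to $v\psi$ in $L^2(dx)$. The kernel is symmetric, so Plancherel's theorem shows that $\|\psi-\psi_\epsilon\|_{L^2(dx)}/\epsilon$ tends to $0$ and is at most $C\|\nabla\psi\|_{L^2(dx)}$. Hence the second term tends to $0$. Dominated convergence over $\mathscr G$ gives $u^\epsilon\to u_\Gamma$ and $\nabla u^\epsilon\to v$ in $L^2(\pi)$. □

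For a Markov field the errors $e_i(\Gamma)$ live on the boundary of $\Gamma$, which is large when $d\ge2$. To control them we let $\Gamma$ grow at random, in the manner of Richardson (1973). A large error at $i$ means that revealing the neighbours of $i$ would explain much of the variance of $u$, and this cannot happen often. The bookkeeping is akin to the pinning argument of Montanari (2008).

**PROPOSITION 3.2.** *Under* (A1) *and* (A2), *every bounded $u\in\mathbb W$ belongs to $\mathbb H$.*

PROOF. Let $N_i=\{j\in S:|j-i|\le\rho\}$. We first check that $s_i$ is $\mathscr G_{N_i}$-measurable. Let $\chi$ be a bounded function of the variables other than $x_i$, and let $\chi'=\mathbb E[\chi\mid\mathscr G_{N_i}]$. By (A2), $\chi'$ does not involve $x_i$. By density, (1.1) extends to $g(x_i)\chi$ and $g(x_i)\chi'$ for $g\in C_c^\infty(\mathbb R)$. Hence

$$\mathbb E[g\chi s_i]=-\mathbb E[g'\chi]=-\mathbb E[g'\chi']=\mathbb E[g\chi's_i]=\mathbb E\big[g\chi\,\mathbb E(s_i\mid\mathscr G_{N_i})\big],$$

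which proves the claim.

Assume $|u|\le1$ and fix $m$. Independently of $\omega$, let $(\Gamma_t)$ start from $\Lambda_m$, and let each $i\in\Gamma_t$ add $N_i$ to the set at rate $1$. Write $\mathbf P$ and $\mathbf E$ for this auxiliary randomness.

A site enters through a chain of successive additions. With $\beta=(2\rho+1)^d$, counting chains gives

$$\mathbf P(j\in\Gamma_t)\le\sum_{i\in\Lambda_m}\ \sum_{p\ge|j-i|/\rho}\frac{(\beta t)^p}{p!}\le\sum_{i\in\Lambda_m}e^{e\beta t-|j-i|/\rho}.$$

So $\Gamma_t$ is finite, and $\mathbf E|\Gamma_R|\le CR^d$ for all sufficiently large $R$, with $C$ depending only on $d$ and $\rho$. Fix such an $R\ge1$. Let $\Gamma=\Gamma_\tau$, with $\tau$ independent and uniform on $[0,R]$, and define

$$\bar u_m=\mathbf E\,u_\Gamma.$$

The average converges in $\mathbb H$, because $\|Du_\Gamma\|\le\|Du\|+2(\bar I|\Gamma|)^{1/2}$. Also $\|\bar u_m-u\|\le\|u_{\Lambda_m}-u\|\to0$ as $m\to\infty$. It therefore suffices to bound $\|D\bar u_m\|$ uniformly in $m$, since weak compactness in $\mathbb H$ then gives $u\in\mathbb H$. Set $e_i(\Gamma)=0$ for $i\notin\Gamma$. By Lemma 3.1,

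$$\|D\bar u_m\|\le\|Du\|+\Big(\sum_i\|\mathbf E\,e_i(\Gamma)\|^2\Big)^{1/2}. \tag{3.1}$$

Call $i$ *active* if $i\in\Gamma$ and $N_i\not\subset\Gamma$. Only active sites can have $e_i(\Gamma)\ne0$. Once a site has entered, it stays active for at most an exponential time of mean $1$. Hence

$$\mathbf P(i\text{ active})\le\frac{\mathbf P(i\in\Gamma_R)}R\le\frac1R,\qquad\sum_i\mathbf P(i\text{ active})\le CR^{d-1}. \tag{3.2}$$

Put

$$\Delta_i(\Gamma)=\|u_{\Gamma\cup N_i}-u_\Gamma\|^2=\|u_{\Gamma\cup N_i}\|^2-\|u_\Gamma\|^2.$$

Dynkin's formula, applied to the function $\Gamma\mapsto\|u_\Gamma\|^2\in[0,1]$, gives

$$\mathbf E\sum_{i\in\Gamma}\Delta_i(\Gamma)=\frac1R\int_0^R\mathbf E\sum_{i\in\Gamma_t}\Delta_i(\Gamma_t)\,dt\le\frac1R. \tag{3.3}$$

Split $s_i$ according to whether $|s_i|\le R$. The bounded part is $\mathscr G_{\Gamma\cup N_i}$-measurable, so in its contribution to $e_i(\Gamma)$ we may replace $u$ by $u_{\Gamma\cup N_i}$. Thus

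$$\|e_i(\Gamma)\|^2\le\big(2R^2\Delta_i(\Gamma)+8\eta_R\big)1_{\{i\text{ active}\}},\qquad\eta_R=\sup_i\mathbb E[s_i^2;|s_i|>R].$$

By the Cauchy–Schwarz inequality, (3.2) and (3.3),

$$\sum_i\|\mathbf E\,e_i(\Gamma)\|^2\le\frac1R\sum_i\mathbf E\|e_i(\Gamma)\|^2\le2+8CR^{d-2}\eta_R.$$

Finally, $R^{d-2}\eta_R$ is at most $\bar I$ if $d\le2$, and at most $\mathbb E|\hat s_0|^d$ if $d\ge3$. So (3.1) is bounded uniformly in $m$. □

Now let $\sqrt n\,\sigma_n\to\ell\in(0,\infty)$. Let $P_n$ be the transition operator on $L^2(\mathscr F_n)$, and put

$$G_n=n(P_n-1),\qquad\mathcal E_n(u)=-\langle u,G_nu\rangle=\tfrac n2\,\mathbb E[\alpha(u(x')-u(x))^2].$$

Taylor's theorem and (2.6) show that

$$G_ng\to Gg\quad\text{in }L^1(\pi),\qquad g\in\mathcal C_S. \tag{3.4}$$

**LEMMA 3.3.** *Suppose that, along a subsequence, $u_n\in L^2(\mathscr F_n)$ are uniformly bounded, converge weakly to $u$, and satisfy $\limsup\mathcal E_n(u_n)\le K$. Then $au\in\mathbb W$ and $D(au)=av$ for some $v$ with $\frac12\mathbb E[h|v|^2]\le K$.*

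PROOF. Take finitely many $g_i\in\mathcal C_S$, and put $Y=\frac12\sum_iz_i(g_i(x)+g_i(x'))$. The flip changes the sign of $Y$. So, by Taylor's theorem and (2.6),

$$\sigma_n^{-1}\mathbb E[\alpha(u_n(x')-u_n(x))Y]=-2\sigma_n^{-1}\mathbb E[u_n\,\mathbb E_z(\alpha Y)]\to\mathbb E\Big[au\sum_i\partial_i^*g_i\Big].$$

Also $\mathbb E[\alpha Y^2]\to\mathbb E[a\sum g_i^2]$. By the Cauchy–Schwarz inequality, the square of the displayed limit is at most $2K\ell^{-2}\mathbb E[a\sum g_i^2]$. The Riesz theorem in $L^2(a\,d\pi;\ell^2(S))$ now provides $v$. □

PROOF OF THEOREM 1.3. (i) On $\mathcal C_S$ we have $-\langle f,Gg\rangle=\frac12\mathbb E[h\,Df\cdot Dg]$. Let $\mathbb D$ be the domain of the closure of this form. It contains $\mathbb H$, since $h$ is bounded. Write $G$ also for the Friedrichs extension, and put $Q_t=e^{tG}$.

Fix $f\in\mathcal C_S$ and $\lambda>0$. The functions $u_n=(\lambda-G_n)^{-1}f$ are uniformly bounded, and $\mathcal E_n(u_n)\le\langle f,u_n\rangle$. Let $u$ be a weak limit point. By (3.4),

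$$\langle u,(\lambda-G)g\rangle=\langle f,g\rangle,\qquad g\in\mathcal C_S. \tag{3.5}$$

Apply Lemma 3.3, and multiply $au$ by the bounded $\mathscr G$-measurable function $1_{\{I\le L\}}/a$. Then $u1_{\{I\le L\}}$ lies in $\mathbb W$, with gradient $v1_{\{I\le L\}}$. By Proposition 3.2 it lies in $\mathbb H$. Since $\mathbb E[h|v|^2]<\infty$, letting $L\to\infty$ gives $u\in\mathbb D$. Now (3.5) says that $u=(\lambda-G)^{-1}f$.

Thus the Stieltjes transforms of the spectral measures of $f$ under $-G_n$ converge to that under $-G$. All these measures have mass $\|f\|^2$, so they converge weakly. Consequently, if $m_n/n\to t$,

$$\langle f,P_n^{m_n}f\rangle\to\langle f,Q_tf\rangle.$$

Polarization gives $P_n^{m_n}f\to Q_tf$ weakly. Using $2m_n$ in place of $m_n$ gives convergence of the norms, so the convergence is strong. By contractivity,

$$P_n^{m_n}\mathbb E[f\mid\mathscr F_n]\to Q_tf\qquad\text{for every }f\in L^2.$$

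The Markov property now gives convergence of finite-dimensional distributions, and Theorem 1.1 gives tightness.

(ii) By passing to subsequences, we may suppose that $\sqrt n\,\sigma_n\to\ell\in[0,\infty]$. Set $h(0)=h(\infty)=0$, and let $Q^1_t$ be the semigroup with speed $1$. By part (i), or by Theorem 1.1(ii) and approximation of $f$ in $L^2$,

$$\mathrm{MSE}_n(f,T,\sigma_n)\to\frac1{T^2}\int_0^T\!\!\int_0^T\langle f,Q^1_{h(\ell)|t-t'|}f\rangle\,dt\,dt'-\|\mathbb E[f\mid y_S]\|^2. \tag{3.6}$$

The function $t\mapsto\langle f,Q^1_tf\rangle$ is nonincreasing. So the limit is smallest when $h(\ell)$ is largest. □

PROOF OF THEOREM 1.4. Let

$$K_N(t)=\frac1{N^2}\sum_{m,m'<N}t^{|m-m'|}=\frac{1+t}{N(1-t)}-\frac{2t(1-t^N)}{N^2(1-t)^2}.$$

On $[-1,1]$ we have $0\le K_N\le1$ and $(1-t)K_N(t)\le4/N$. With $u_n=K_N(P_n)f$,

$$\mathrm{MSE}_n=\langle f,u_n\rangle-\|\mathbb E[f\mid y_{\Lambda_n}]\|^2.$$

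Moreover $|u_n|\le\sup|f|$, $\|u_n\|^2\le\langle f,u_n\rangle$ and $\mathcal E_n(u_n)\le4n\|f\|^2/N$. Choose $T,n\to\infty$ along which the double upper limit is attained and $u_n\to u$ weakly. By Lemma 3.3, $w=au$ has weak gradient $0$.

Let $q$ be the conditional density of $x_i$ given the other variables. Then $q'=s_iq$ and $(wq)'=s_iwq$. By (A3), $w=(wq)/q$ is constant in $x_i$. Condition (A3) also shows that translations of $x_i$ preserve null sets. So $w$ is almost surely unchanged by any given translation of finitely many $x_i$. By Fubini's theorem it equals its Gaussian average over $x_\Gamma$, for every finite $\Gamma$. Hence $w$, and therefore $u$, is $\mathscr T$-measurable.

It follows that

$$\|u\|^2\le\langle f,u\rangle\le\|\mathbb E[f\mid\mathscr T]\|\,\|u\|.$$

So $\langle f,u\rangle\le\|\mathbb E[f\mid\mathscr T]\|^2$, which gives the asserted inequality.

Conversely, $\mathbb E[f\mid\mathscr T]$ has weak gradient $0$, since for each $i$ it is a limit of test functions not involving $x_i$. Under (A2) it lies in $\mathbb H$, so it is fixed by $Q_t$. Thus $\langle f,Q_tf\rangle\ge\|\mathbb E[f\mid\mathscr T]\|^2$ for all $t$. Formula (3.6), written with $Q_{|t-t'|}$, does not need ergodicity, and it gives equality. □

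## 4. Proof of Theorem 1.5

For the process (1.3), a few long waves carry most of the Fisher information. Let $\mathsf C_n$ be the covariance matrix of $x_{\Lambda_n}$. Let $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ be the eigenvalues of $n^{-2k}\mathsf C_n^{-1}$, followed by zeros.

**LEMMA 4.1.** *The sequence $(\sqrt{\lambda_{n,j}})_j$ converges in $\ell^2$ to a sequence $(\sqrt{\lambda_j})_j$ of positive numbers, and*

$$\frac{\lambda_1}{\sum_j\lambda_j}\ge\frac{4k^2-1}{4k^2+k}.$$

PROOF. We have $\mathsf C_n=AA^{\mathsf T}$, where $A:\mathbb R^{n+k}\to\mathbb R^n$ takes $k$th differences. Hence

$$z\cdot\mathsf C_n^{-1}z=\min\{w\cdot w:Aw=z\}.$$

One solution of $Aw=z$ is $w_i=\sum_{1\le j\le i}\binom{i-j+k-1}{k-1}z_j$, for $1-k\le i\le n$. The minimizer is obtained by subtracting its projection on $\ker A$, which consists of the polynomials of degree less than $k$.

Identify vectors isometrically with step functions on $[0,1]$ of mesh $1/(n+k)$. After division by $n^k$, the map from $z$ to the minimizer converges in Hilbert–Schmidt norm to $(1-\Pi)\mathsf V$. Here $\mathsf V$ has kernel $1_{\{u<t\}}(t-u)^{k-1}/(k-1)!$, and $\Pi$ is the projection on polynomials of degree less than $k$. The singular values therefore converge in $\ell^2$. The limit has infinite rank, since $\mathsf V$ is injective.

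Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$. Then

$$\sum_j\lambda_j=\sum_{j\ge k}\|\mathsf V^*p_j\|_{L^2[0,1]}^2,\qquad\lambda_1\ge\|\mathsf V^*p_k\|_{L^2[0,1]}^2.$$

Extend functions by zero outside $[0,1]$. For $j\ge k$, orthogonality shows that $\pm\mathsf V^*p_j$ is a $k$-fold antiderivative of $p_j$ on the whole line. The Fourier transform of $p_j$ at $2t$ has squared modulus proportional to $(2j+1)\mathrm J_{j+1/2}(t)^2/t$, where $\mathrm J$ is the Bessel function.

The Weber–Schafheitlin integral [Watson (1944), Section 13.41] states that, for $j\ge k$,

$$\int_0^\infty\mathrm J_{j+1/2}(t)^2\,t^{-2k-1}\,dt=\frac{(2k)!}{2^{2k+1}(k!)^2}\,\frac{\Gamma(j-k+\frac12)}{\Gamma(j+k+\frac32)}.$$

By Plancherel's theorem, up to a factor depending only on $k$, the squared norm of $\mathsf V^*p_j$ is

$$(2j+1)\frac{\Gamma(j-k+\frac12)}{\Gamma(j+k+\frac32)}=\gamma_j-\gamma_{j+1},\qquad\gamma_j=\frac{2j}{2k-1}\,\frac{\Gamma(j-k+\frac12)}{\Gamma(j+k+\frac12)}.$$

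The sum telescopes to $\gamma_k$, and $(\gamma_k-\gamma_{k+1})/\gamma_k=(4k^2-1)/(4k^2+k)$. □

Define $R_k^2=\sum_j\lambda_jz_j^2$, with $z_j$ independent standard Gaussians. Suppose that $n^k\sigma_n\to\ell\in(0,\infty)$. The functions $a_n$ and $c_n$ now fluctuate with the state, and we average them over time.

**LEMMA 4.2.** *We have $\mathbb E\alpha\to a_k(\ell)$. As $n\to\infty$ and then $L\to\infty$, the averages $L^{-1}\sum_{m<L}a_n(X^n_m)$ and $L^{-1}\sum_{m<L}c_n(X^n_m)$ converge in $L^2$ to $a_k(\ell)$ and $a_k(\ell)/2$, respectively.*

PROOF. In standardized principal components, the state is a sequence $\xi$ of independent standard Gaussians. The proposed increment is $\delta=(n^k\sigma_n\sqrt{\lambda_{n,j}}\,z_j)_j$, and

$$\log r=-\delta\cdot\xi-\tfrac12\,\delta\cdot\delta.$$

The same formula with $\delta=(\ell\sqrt{\lambda_j}\,z_j)_j\in\ell^2$ defines a Metropolis chain on $\mathbb R^{\mathbb N}$. By the Cameron–Martin formula, it is reversible for the product Gaussian law. Conditioning on $\delta$ shows that its analogues of $a_n$ and $c_n$ have means $a_k(\ell)$ and $a_k(\ell)/2$.

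Drive all these chains with the same initial state, Gaussians and uniform variables. For each fixed pattern of earlier decisions, Lemma 4.1 shows that the next $\log r$ converges in probability, and its limit has no atoms. So the first $L$ decisions, and the first $L$ values of $a_n$ and $c_n$, converge in probability to those of the limiting chain.

It remains to show that the limiting chain is ergodic. Acceptance probabilities are positive, so a bounded invariant function satisfies $u(\xi+\delta)=u(\xi)$ for almost every $(\xi,\delta)$. The law of $\delta$ has full support in $\ell^2$, and $\delta\mapsto u(\cdot+\delta)$ is continuous in probability. Thus $u$ is invariant under every translation of finitely many components. As in the proof of Theorem 1.4, it is tail measurable. By Kolmogorov's zero–one law it is constant. □

PROOF OF THEOREM 1.5. (i) Write $h=h_k(\ell)$ and $Y^n_t=X^n_{[n^{2k}t]}$. If $w$ has finite support, so does $\mathsf Cw$. By Gaussian integration by parts, the direction $\mathsf Cw$ has score $-w\cdot x$. Put

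$$M^n_t(w)=\mathsf Cw\cdot(Y^n_t-Y^n_0)+\frac h2\int_0^tw\cdot Y^n_u\,du.$$

By Lemma 2.4, one step of $\mathsf Cw\cdot X^n$ has conditional mean $-\sigma_n^2c_n\,w\cdot x$. Its conditional covariance with one step of $\mathsf Cw'\cdot X^n$ is $\sigma_n^2a_n\,\mathsf Cw\cdot\mathsf Cw'$. Both statements hold up to $o(\sigma_n^2)$ in $L^1$.

Divide time into blocks of $L$ iterations. Within a block, $w\cdot X^n$ changes by $O(L\sigma_n)$ in $L^2$. By Lemma 4.2 and stationarity, we may therefore replace $c_n$ and $a_n$ by $a_k(\ell)/2$ and $a_k(\ell)$ in the accumulated means and covariances.

Up to a term vanishing locally uniformly in probability, $M^n(w)$ is thus a martingale. The martingale argument of Theorem 1.1 shows that the $M^n(w)$ converge, jointly with $\omega$, to Brownian motions independent of $\omega$. Their covariances are $ht\,\mathsf Cw\cdot\mathsf Cw'$.

The operator $\mathsf C$ is bounded and injective, since its symbol is $|1-e^{i\theta}|^{2k}$. So the vectors $v$ whose spectral support is bounded away from $0$ are dense in $\ell^2$. For such a $v$ and fixed $t$, put

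$$w(u)=\mathsf C^{-1}e^{-h(t-u)\mathsf C^{-1}/2}v,\qquad\text{so that}\qquad\mathsf C\dot w=\tfrac h2w.$$

Let $w^p(u)$ be the truncation of $w(u)$ to its first $p$ components, and let $\mathbf e_j$ be the coordinate vectors. Integration by parts gives

$$\mathsf Cw^p(t)\cdot Y^n_t=\mathsf Cw^p(0)\cdot Y^n_0+\sum_{j\le p}\int_0^tw_j(u)\,dM^n_u(\mathbf e_j)+\int_0^t\big(\mathsf C\dot w^p-\tfrac h2w^p\big)\cdot Y^n_u\,du.$$

For every finitely supported $v'$ and all large $n$, $\operatorname{Var}(v'\cdot Y^n_u)\le4^k\,v'\cdot v'$. So the last term vanishes in $L^2$ as $n\to\infty$ and then $p\to\infty$. The same bound shows that any component of $Y^n_t$ is approximated in $L^2$ by the left side, for suitable $v$ and $p$.

The other terms on the right are jointly asymptotically Gaussian. Hence the finite-dimensional distributions converge to centred Gaussian ones. The limiting covariance between times $t$ and $0$ is $\mathsf Ce^{-ht\mathsf C^{-1}/2}$, and stationarity gives the rest.

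(ii) At least three $\lambda_j$ are positive, so $a_k(\ell)=O(\ell^{-3})$. Thus $h_k$ vanishes at $0$ and $\infty$, and attains its maximum. The remaining argument is that of Sherlock and Roberts (2009).

At a maximizer, $W=\ell R_k/2$ satisfies $2\mathbb E\Phi(-W)=\mathbb E[W\Phi'(W)]$. For $w>0$, the quantity $w\Phi'(w)$ is a strictly concave function of $\Phi(-w)$, because its derivative in that variable is $w^2-1$. Define $w_0$ by $2\Phi(-w_0)=a_k(\ell)$. Since $W$ is not constant, Jensen's inequality gives

$$2\Phi(-w_0)<w_0\Phi'(w_0).$$

The ratio $w\Phi'(w)/\Phi(-w)$ is increasing, and it equals $2$ exactly when $2\Phi(-w)=\hat a$. Therefore $a_k(\ell)<\hat a$.

(iii) Measure $\ell$ in units of $(\sum_j\lambda_j)^{-1/2}$, which does not affect the statement. By Lemma 4.1, $R_k^2/\sum_j\lambda_j\to z_1^2$ in $L^1$ as $k\to\infty$. So, for each $\ell$,

$$a_k(\ell)\to a_\infty(\ell)=\frac2\pi\arctan\frac2\ell.$$

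Choose $\ell_0$ with $a_\infty(\ell_0)<\eta$. For large $k$, the inequality $a_k(\ell)\ge\eta$ forces $\ell\le\ell_0$, and hence $h_k(\ell)\le\ell_0^2$. On the other hand, $\ell^2a_\infty(\ell)$ is unbounded, so $\max h_k\to\infty$. □

## 5. Extensions

We record two variants that follow from the same proofs, and then the limits of what has been shown.

1. *Boundary conditions.* Let $S=\mathbb Z^d$ and assume (A1). Take $\pi_n$ to be the conditional density of $x_{\Lambda_n}$ given all the other variables. For a Gibbs state, this is the finite-volume distribution with boundary condition drawn from $\pi$. Theorems 1.1(i) and 1.3(i) remain true. In their proofs, $\mathscr F_n$ becomes the full σ-algebra, $s_i^n$ becomes $\hat s_i$, and the variables outside $\Lambda_n$ are held fixed along with the data.

2. *Dependence of infinite range.* Condition (A2) is used only in Proposition 3.2, and it may be replaced by
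$$\liminf_n\,(n\bar I-J_n)<\infty.$$
Indeed, $\|e_i(\Lambda_n)\|\le2\|s_i-s_i^n\|$ in Lemma 3.1, so $\sum_i\|e_i(\Lambda_n)\|^2\le4(n\bar I-J_n)$. A subsequence of $(u_{\Lambda_n})$ is then bounded in $\mathbb H$.

3. *What remains open.* Under (A1) alone, we have determined the acceptance rate, and the equation and speed of every limit point. We have not shown that the limit point is unique. Also, our mean square errors refer to runs of $[Tn]$ iterations from equilibrium, with $n\to\infty$ first. We make no claim about spectral gaps, or about asymptotic variances at fixed $n$, which can be governed by regions of vanishing probability.
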